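\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform-over-dimension detection of location shifts under arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Gaussian samples of size $n$ with covariance $\Sigma$ can be distinguished at every shift $\delta$ of a given length once $n\|\delta\|^2$ is of the order of the Frobenius norm $\|\Sigma\|_F$, and not earlier. Known guarantees of this kind for other distributions rely on moments or on structure such as elliptical symmetry. In this work, it is shown that neither is needed when the two populations differ only by a shift. Let $\tau$ be the median of $|\ip{\xi_1-\xi_2}{\xi_3-\xi_4}|$ for four independent copies of the noise. This quantity is always finite, and is at most $3\|\Sigma\|_F$ if the covariance exists. We construct an orthogonally invariant test which, in every dimension and for every unknown noise distribution, has level $\alpha$ and has power at least $1-\beta$ whenever $\delta\ne0$, $n\ge CL$ and $n\|\delta\|^2\ge C\tau L$. Here $\alpha,\beta\le1/4$, $L=\log(8/\min\{\alpha,\beta\})$, and $C$ is an absolute constant. The order $\tau L$ is optimal in the worst case over distributions with a given $\tau$. For fixed error probabilities, the order $\tau$ is optimal at every Gaussian distribution and every multivariate $t$ distribution with at least one degree of freedom. It is also optimal among orthogonally invariant tests for independent Cauchy coordinates, if the dimension is large enough relative to $n$. The tests based on means and on spatial ranks do not share this guarantee: in large samples from a $p$-dimensional two-component Gaussian mixture, they lose a factor of order $\sqrt p$.
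\end{abstract}

\section{Introduction}\label{sec:intro}

In many experiments, two or more groups of multivariate observations have to be compared without much knowledge of their distribution. The dimension $p$ may be small or far larger than the sample size. The observations may be skewed, discrete, clustered, or so heavy-tailed that they have no mean. One would like a test of equality of locations which can be trusted in all of these situations, both for its level and for its power.

Chowdhury, Dutta and Genton \cite{CDG} formulated this aim through uniform-over-dimension convergence. In their model, the populations are shifts of one unspecified distribution. They studied unscaled statistics built from an antisymmetric kernel, and recommended the spatial sign kernel because it is bounded and so requires no moments. Their theory, and its continuation in \cite{KCDG}, concerns the null distribution under conditions on a covariance matrix of the kernel, and consistency against alternatives which do not shrink with the sample size. It does not say how small a shift can be detected uniformly over the dimension. Since the level can be controlled exactly by randomization in the shift model, this is the main question left open.

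For Gaussian data with covariance $\Sigma$, the answer is known. Every shift $\delta$ with $n\|\delta\|^2\ge C\|\Sigma\|_F$ can be detected, and this order cannot be improved (see, e.g., \cite{Baraud,IS,BF}). It is the order attained by the unscaled tests of means in \cite{BS,CQ,ZGZC} and by the dimension-agnostic method of \cite{KR}, under moment conditions. Nonasymptotic bounds for Gaussian and for bounded data are given in \cite{BF}. Tests based on spatial signs and ranks tolerate heavy tails, but their local power in high dimension has been derived under elliptical symmetry, or for related scale mixtures and weakly dependent coordinates (see, e.g., \cite{WPL,FZW,CC,FW}). In one dimension, the Wilcoxon test gives a guarantee that does not depend on the shape of the distribution \cite{HL}. We are not aware of a dimension-free detection guarantee that covers all distributions and has the optimal order at Gaussian ones.

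In this work, we prove such a guarantee. Let $\tau$ be the median of $|\ip{U}{V}|$, where $U$ and $V$ are independent differences of two observations from the same group, and let $n$ be the smaller sample size. For fixed error probabilities, and $n$ larger than a constant depending only on them, one test detects every nonzero shift with
\begin{align}
n\|\delta\|^2\ge C\tau , \label{eq:headline}
\end{align}
whatever the dimension and the noise distribution. The test uses no knowledge of $\tau$, its level is guaranteed in finite samples, and a version of it is computed in $O(n^2p)$ operations. The median may be replaced by any fixed quantile. In particular, suppose only that the median of $|\ip{U}{v}|$ is at most $(v^\top\Sigma v)^{1/2}$ in each direction $v$. Then the Gaussian order $\|\Sigma\|_F$ is attained, so that the Gaussian distribution is least favourable in this class, up to a constant.

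The natural way to reach \eqref{eq:headline} is to apply a bounded odd function to the inner products in the statistic of \cite{CQ}. This controls the null fluctuations. However, it adds to the mean of the statistic a term of unknown sign, which is also quadratic in $\delta$ and may cancel the signal. Our main observation is that, after a suitable weighting of the observations, this term is dominated by the signal of a second statistic. The second statistic averages squared univariate sign statistics along directions taken from the data. Hence one of the two must be large, whatever the distribution.

Some ingredients have precedents. Sign and rank statistics averaged over uniformly distributed directions are studied in \cite{KBW20}, and permutation quantiles are bounded through Rademacher chaos in \cite{KBW22}. Pairwise inner products are used to filter outliers from Gaussian data in \cite{CHLLN}, and to adjust a sign-change test for unequal scales in \cite{Wang}. The proofs also use two classical inequalities, from \cite{AY} and \cite{BR}.

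In Section~\ref{sec:theory}, the quantity $\tau$ is introduced and the basic inequality is stated. In Section~\ref{sec:tests}, the test is constructed and its level and power are established. In Section~\ref{sec:comparison}, it is compared with the best possible tests and with the kernel tests of \cite{CDG}. Section~\ref{sec:conclusion} discusses limitations and open questions. All proofs are in the Appendix.

\section{Main theoretical results}\label{sec:theory}

Throughout, $\nu$ is an arbitrary probability measure on $\R^p$, and $U,V$ are independent copies of $\xi-\xi'$, where $\xi,\xi'$ are independent with distribution $\nu$. The letters $c,C,C_1,\ldots$ denote positive absolute constants, and $I(\cdot)$ is the indicator function.

\subsection{Inner product quantiles}

\begin{definition}\label{def:tau}
For $0<q<1$, the inner product quantile of $\nu$ is
\[
\tau_q(\nu)=\min\{t\ge0:\ \P[\,|\ip UV|\le t\,]\ge q\}.
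\]
\end{definition}

If $\nu$ has covariance $\Sigma$, then $\E[\ip UV^2]=4\|\Sigma\|_F^2$. So $\tau_q$ is a version of the Frobenius norm which needs no moments. The next lemma bounds it in several situations.

\begin{lemma}\label{lem:tau}
Let $\Sigma$ be a positive semidefinite matrix.
\begin{enumerate}[label=(\alph*)]
\item If $\nu=\gamma\nu'+(1-\gamma)\nu''$, where $0<\gamma\le1$, $\nu'$ has covariance $\Sigma$ and $\nu''$ is arbitrary, then $\tau_{\gamma^4/2}(\nu)\le3\|\Sigma\|_F$.
\item If
\begin{align}
\P\big[\,|\ip Uv|\le(v^\top\Sigma v)^{1/2}\,\big]\ge1/2\quad\text{for every }v\in\R^p, \label{eq:proj}
\end{align}
then $\tau_{1/8}(\nu)\le20\|\Sigma\|_F$.
\item If $\nu$ is a multivariate $t$ distribution with scale matrix $\Sigma$ and at least one degree of freedom, then $\tau_{1/2}(\nu)\le C\|\Sigma\|_F$.
\item If $p\ge2$ and $\nu$ has independent standard Cauchy coordinates, then $\tau_{1/2}(\nu)\le Cp\log p$.
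\end{enumerate}
\end{lemma}

The inner product quantile can be much smaller than the norm of any trimmed covariance matrix. In case (d), the largest coordinate of $U$ is of order $p$. So, for fixed $\gamma$ and large $p$, every $\Sigma$ as in (a) has trace at least of order $p^2$, and hence Frobenius norm at least of order $p^{3/2}$.

\subsection{An inequality for bounded kernels}

Fix $\delta\in\R^p$. The drift of the sign statistic in the direction $v$, and its mean square over directions drawn from the noise, are
\[
\mu(v)=\E[\sgn\ip{U+\delta}{v}],\qquad \eta^2=\E[\mu(V)^2],
\]
where $\sgn 0=0$. For $t>0$ and $y\in\R$, define
\[
g_t(y)=\frac{y}{\sqrt{t^2+y^2}},\qquad
\ell_t(y)=\min\Big\{\frac{|y|}{t},1\Big\},\qquad
\kappa_t(y)=\min\Big\{\Big(2-\frac{|y|}{t}\Big)_+,1\Big\}.
\]
The value $t=0$ can occur when $\ip UV$ has an atom at zero. There we use the pointwise limits $g_0=\sgn$, $\ell_0(y)=I(y\ne0)$ and $\kappa_0(y)=I(y=0)$.

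The following lemma uses the fact that $U$ is a difference of independent copies, which is stronger than symmetry. It rests on a weak form of the inequality of Alon and Yuster \cite{AY}.

\begin{lemma}\label{lem:onedim}
For every $v\in\R^p$ and $t\ge0$,
\begin{enumerate}[label=(\alph*)]
\item $\P[\,|\ip Uv|\le2t\,]\;\ell_t(\ip\delta v)\le7|\mu(v)|$,
\item $\E\big|g_t(\ip{U+\delta}v)-g_t(\ip Uv)\big|\le6|\mu(v)|$.
\end{enumerate}
\end{lemma}

For a bounded symmetric kernel $k:\R^p\times\R^p\to\R$, put
\[
\theta(k)=\E[k(U+\delta,V+\delta)],\qquad
s(k)^2=\E\Big[\big(\E[k(U+\delta,V+\delta)\mid U]\big)^2\Big].
\]
For $t\ge0$ and an even measurable function $w:\R^p\to[0,1]$, put
\begin{gather*}
\epsilon(w)=\sup_u|w(u+\delta)-w(u)|,\qquad
\zeta(w)=\E[w(U)\ell_t(\ip\delta U)],\\
M(w)=\E\big[w(U)w(V)I(|\ip UV|\le t)\big].
\end{gather*}
Thus $M(w)$ measures the weight left on pairs with a small inner product, while $\epsilon(w)$ and $\zeta(w)$ measure the side effects of the shift.

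\begin{theorem}\label{thm:kernel}
Let $k(x,y)=w(x)w(y)g_t(\ip xy)$, $H=\ell_t(\|\delta\|^2)$ and $\rho=\max\{\epsilon(w),\zeta(w),\eta\}$. Then
\[
\theta(k)\ge H\Big(\frac{M(w)}{71}-5\rho\Big)-19\rho^2
\qquad\text{and}\qquad s(k)\le2H+9\rho .
\]
\end{theorem}

What matters here is that the loss not proportional to $H$ is quadratic in $\rho$. We shall construct a weight for which $M(w)$ is bounded below and $\rho$ is at most of order $\eta+n^{-1/2}$. If $\eta$ is too small to be detected by sign statistics, the loss is then of order $1/n$, which is the size of the null fluctuations.

\section{Multi-sample location tests}\label{sec:tests}

As in \cite{CDG}, we observe $Y_{k,i}=a_k+\xi_{k,i}$ for $i=1,\ldots,n_k$ and $k=1,\ldots,K$, where the $\xi_{k,i}$ are independent with the unknown distribution $\nu$. The hypothesis is
\[
\mathrm H_0:\ a_1=\cdots=a_K .
\]
We first take $K=2$, and write $\delta=a_1-a_2$, $n=\min\{n_1,n_2\}$ and $m=\lfloor n/5\rfloor$. Assume that $n\ge10$ and fix $q\in(0,1)$, for instance $q=1/2$. The statistic is formed in three steps.

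\begin{enumerate}
\item \emph{Scale.} Divide $Y_{2,m+1},\ldots,Y_{2,5m}$ into $m$ quadruples, and compute $|\ip{y_1-y_2}{y_3-y_4}|$ for each quadruple $(y_1,y_2,y_3,y_4)$. Let $t$ be the $\lceil qm/2\rceil$-th smallest of these numbers.

\item \emph{Weights.} Divide $Y_{1,m+1},\ldots,Y_{1,5m}$ into $2m$ pairs, and denote their differences by $R_1,R_1',\ldots,R_m,R_m'$. Define
\begin{align}
w(u)=\frac1m\sum_{l=1}^m I\big(|\ip{R_l}{R_l'}|\le t\big)\,\kappa_t(\ip u{R_l}). \label{eq:w}
\end{align}

\item \emph{Statistic.} Let $D_i=Y_{1,i}-Y_{2,i}$ for $i=1,\ldots,m$, and define
\[
k_1(x,y)=w(x)w(y)g_t(\ip xy),\qquad
k_2(x,y)=\frac1m\sum_{l=1}^m\sgn\ip x{R_l}\,\sgn\ip y{R_l}.
\]
Put $T=\max\{T_1,T_2\}$, where $T_b=\binom m2^{-1}\sum_{i<j}k_b(D_i,D_j)$ for $b=1,2$.
\end{enumerate}

For $\sigma\in\{-1,1\}^m$, let $T(\sigma)$ be the statistic computed from $\sigma_1D_1,\ldots,\sigma_mD_m$ with the same kernels. The p-value is
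\[
P_q=2^{-m}\#\{\sigma:\ T(\sigma)\ge T\}.
\]
It is unchanged by a common translation, orthogonal transformation or rescaling of the data. The statistic $T$ is computed in $O(n^2p)$ operations.

Both factors in \eqref{eq:w} have a role. The second gives little weight to a vector whose inner products with the data are mostly large, and this controls $\zeta(w)$. The first screens the reference vectors in the same way, and this controls $\epsilon(w)$.

\begin{lemma}\label{lem:weights}
Let $t\ge0$ be fixed, $q_t=\P[\,|\ip UV|\le t\,]$, $L\ge2$ and $r=(L/m)^{1/2}$. With probability at least $1-4e^{-L}$, the vectors $R_l,R_l'$ are such that
\[
\epsilon(w)\le7\eta+r,\qquad \zeta(w)\le7\eta+r,\qquad M(w)\ge q_t^5-4r,\qquad
\frac1m\sum_{l=1}^m\mu(R_l)^2\ge\frac{\eta^2}2-r^2 .
\]
\end{lemma}

We also need two standard bounds for U-statistics.

\begin{lemma}\label{lem:ustat}
Let $m\ge2$, $L\ge2$ and $r=(L/m)^{1/2}$.
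\begin{enumerate}[label=(\alph*)]
\item Let $W_1,\ldots,W_m$ be independent and $b>0$. Suppose that $|f_{ij}|\le b$ and $\E[f_{ij}(W_i,y)]=\E[f_{ij}(x,W_j)]=0$ for all $x,y$ and $i<j$. Then
\[
\P\Big[\,\Big|\binom m2^{-1}\sum_{i<j}f_{ij}(W_i,W_j)\Big|\ge6br^2\Big]\le e^{-L}.
\]
\item Let $k$ be a fixed symmetric kernel with $|k|\le1$. With probability at least $1-2e^{-L}$,
\[
\binom m2^{-1}\sum_{i<j}k(D_i,D_j)\ge\theta(k)-3s(k)r-26r^2 .
\]
\end{enumerate}
\end{lemma}

The following theorem is the main result of this work.

\begin{theorem}[Uniform-over-$p$ detection]\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $\alpha,\beta\in(0,1/4]$, $q\in(0,1)$ and $L=\log(8/\min\{\alpha,\beta\})$. Let $p$ be any positive integer and $\nu$ any probability measure on $\R^p$.
\begin{enumerate}[label=(\alph*)]
\item Under $\mathrm H_0$, we have $\P[P_q\le\alpha]\le\alpha$.
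\item If $\delta\ne0$,
\begin{align}
n\ge Cq^{-10}L\qquad\text{and}\qquad n\|\delta\|^2\ge Cq^{-5}\,\tau_q(\nu)\,L, \label{eq:cond}
\end{align}
then $\P[P_q\le\alpha]\ge1-\beta$.
\end{enumerate}
Both statements also hold for the test which rejects when $T\ge6\log(2/\alpha)/m$.
\end{theorem}

If $\tau_q(\nu)=0$, every nonzero shift is detected as soon as $n\ge Cq^{-10}L$. The proof uses only inner products, so the theorem holds in any separable Hilbert space. Some consequences are collected next.

\begin{corollary}\label{cor}
Let $\alpha,\beta$ and $L$ be as in Theorem~\ref{thm:main}. In each case below, there is a level $\alpha$ test, not depending on $\nu$, whose power is at least $1-\beta$ at every nonzero shift satisfying the stated conditions, with a suitable absolute constant $C$.
\begin{enumerate}[label=(\alph*)]
\item (Comparison with the Gaussian distribution.) Condition \eqref{eq:proj} holds for some unknown $\Sigma$, $n\ge CL$ and $n\|\delta\|^2\ge C\|\Sigma\|_FL$.
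\item (All quantiles at once.) For some $q\in(0,1)$, \eqref{eq:cond} holds with $L+\log(1/q)$ in place of $L$.
\item ($K$ samples, fixed $q$.) For some pair of groups, \eqref{eq:cond} holds with $L+\log K$ in place of $L$.
\item (One sample, fixed $q$.) We observe $2n$ independent copies of $\delta+\xi$, where $\xi\sim\nu$ is symmetric about the origin, the hypothesis is $\delta=0$, and \eqref{eq:cond} holds.
\end{enumerate}
\end{corollary}

\section{Comparison of performance}\label{sec:comparison}

We first compare Theorem~\ref{thm:main} with lower bounds, and then with the tests of \cite{CDG}. In this section, $n=n_1\le n_2$, $a_2=0$ and $a_1=\delta$. The first coordinate vector is $e_1$.

\subsection{Comparison with the best possible tests}

In the next theorem, a test may depend on $\nu$. It is required to have level $\alpha$ only for that $\nu$.

\begin{theorem}\label{thm:lower}
Let $\alpha,\beta$ and $L$ be as in Theorem~\ref{thm:main}.
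\begin{enumerate}[label=(\alph*)]
\item For every $p$ and $\tau>0$, there is a Gaussian distribution $\nu$ on $\R^p$ with $\tau_{1/2}(\nu)=\tau$ for which a level $\alpha$ test can have power $1-\beta$ at a multiple $\delta$ of $e_1$ only if $n\|\delta\|^2\ge c\tau L$.

\item Let $\nu$ be the distribution of $B+Q\Sigma^{1/2}Z$, where $\Sigma\ne0$, $Z$ is a standard Gaussian vector, and $(B,Q)\in\R^p\times(0,\infty)$ is independent of $Z$. For every level $\alpha$ test and every $h>0$, there is a shift with $\|\delta\|^2=h$ at which the power is at most
\[
\alpha+\frac{nh\,\E[Q^{-2}]}{\|\Sigma\|_F}.
\]

\item Let $\nu$ have independent standard Cauchy coordinates. Fix $n_1,n_2$ and $u>0$, and let $\delta=(up\log p)^{1/2}e_1$. For any sequence of orthogonally invariant level $\alpha$ tests, the upper limit of the power as $p\to\infty$ is at most $\alpha+Cnu$.
\end{enumerate}
\end{theorem}

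Part (a) shows that, for $q=1/2$, the separation in \eqref{eq:cond} has the minimax order in $n,\tau,\alpha$ and $\beta$ jointly. Part (b) is the classical mixture bound (see \cite{Baraud,IS,BF}), applied conditionally on $(B,Q)$. For Gaussian and multivariate $t$ distributions, $\E[Q^{-2}]=1$. So, by Lemma~\ref{lem:tau}, the order $\tau_{1/2}(\nu)$ is optimal for fixed error probabilities at each of these distributions with at least one degree of freedom, whatever the scale matrix. This covers the three simulation models of \cite{CDG}. Since $N(0,\Sigma)$ satisfies \eqref{eq:proj}, part (b) also shows that the order $\|\Sigma\|_F$ in Corollary~\ref{cor}(a) is optimal for every $\Sigma$.

Part (c) concerns a distribution for which the usual measures of scale give the wrong answer for invariant tests. The inverse Fisher information matrix has Frobenius norm of order $\sqrt p$, and trimmed covariance matrices have norm at least of order $p^{3/2}$. For a sufficiently large fixed $n$ and $p\to\infty$, the true order is $p\log p$, as given by the inner product quantile.

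\subsection{Comparison with kernel-based tests}

For two samples of size $n$ and an antisymmetric kernel $\mathbf h_p$, the statistic of \cite{CDG} reduces to
\[
S_{n,p}=\frac n2\,\Big\|\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n\mathbf h_p(Y_{1,i},Y_{2,j})\Big\|^2 .
\]
We consider kernels $\mathbf h_p(x,y)=\omega(\|x-y\|)(x-y)$ with $\mathbf h_p(x,x)=0$, where
\begin{align}
\omega:(0,\infty)\to(0,\infty)\text{ is nonincreasing and }z\mapsto z\omega(z)\text{ is nondecreasing}. \label{eq:omega}
\end{align}
This class contains the two kernels implemented in \cite{CDG}, given by $\omega(z)=1$ and $\omega(z)=1/z$, and the Huber kernels between them.

\begin{theorem}\label{thm:loss}
Let $p\ge6$ and $\nu=\frac12N(\sqrt p\,e_1,I_p)+\frac12N(-\sqrt p\,e_1,I_p)$. Then $\tau_{1/2}(\nu)\le6\sqrt p$. On the other hand, for every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma$, such that every kernel satisfying \eqref{eq:omega} has
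\[
\limsup_{n\to\infty}\ \sup_{\delta:\,n\|\delta\|^2\le c_\gamma p}\ \sup_y\ \big\{\P_\delta[S_{n,p}>y]-\P_0[S_{n,p}>y]\big\}\le\gamma .
\]
\end{theorem}

Thus, in large samples, these tests need $n\|\delta\|^2$ to be at least of order $p$ in every direction. This holds even with the exact null quantile as the critical value, and with $\omega$ chosen knowing $\nu$. The test of Section~\ref{sec:tests} needs only the order $\sqrt p$, which is optimal by Theorem~\ref{thm:lower}(b).

\section{Concluding remarks}\label{sec:conclusion}

We have shown that, in the shift model, the Gaussian detection guarantee extends to every noise distribution and every dimension once $\|\Sigma\|_F$ is replaced by a quantile of inner products. The assumption that the groups share one noise distribution is used both for the level and in Lemma~\ref{lem:onedim}.

The results concern orders of magnitude. The constants produced by the proof are very large, the sample splitting is wasteful, and we make no claim about performance in small samples. The powers of $q$ in \eqref{eq:cond} have not been optimized. Also, $\tau_q(\nu)$ need not be the exact detection boundary of each individual distribution, since a test which knows a special structure of $\nu$ can do better. Finally, for Gaussian data of large effective dimension, the factor $L$ can be reduced to about $\sqrt L$ (see \cite{Baraud}). It would be of interest to know whether the order $\|\Sigma\|_F\sqrt L+\|\Sigma\|_{\mathrm{op}}L$ can be attained under \eqref{eq:proj} alone.

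\appendix
\section*{Appendix: Proofs of mathematical results}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
Write $F=\|\Sigma\|_F$.

(a) With probability $\gamma^4$, all four noise vectors in $U$ and $V$ come from $\nu'$. Given this event, $\E[\ip UV^2]=4F^2$, so $|\ip UV|\le3F$ with probability at least $5/9$.

(b) The case $F=0$ is immediate, so let $F>0$. Write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, and let $G\sim N(0,\Sigma)$ be independent of $V$. Then $\E\|G\|_\Sigma^2=F^2$, and given $V$, the variable $\ip VG$ is $N(0,\|V\|_\Sigma^2)$. Applying \eqref{eq:proj} conditionally on $G$, we get
\begin{align*}
\tfrac12&\le\P\big[\,|\ip VG|\le\|G\|_\Sigma\big]\\
&\le\P[\|G\|_\Sigma>3F]+\P\big[\,|\ip VG|\le3F,\ \|V\|_\Sigma>20F\big]+\P[\|V\|_\Sigma\le20F].
\end{align*}
The first two terms are at most $1/9$ and $(3/20)\sqrt{2/\pi}$, whose sum is below $1/4$. Hence $\P[\|V\|_\Sigma\le20F]\ge1/4$. Now apply \eqref{eq:proj} conditionally on $V$.

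(c) Up to a translation, $\xi=Q\Sigma^{1/2}Z$, where $Q^{-2}\sim\chi^2_k/k$ and $k\ge1$. Chernoff's bound gives $\P[Q^{-2}\le y]\le(ey)^{k/2}\le(ey)^{1/2}$ for $y\le1/e$. So, with probability at least $3/4$, the four scale variables are bounded by an absolute constant. Given them, $\ip UV$ has second moment $(Q_1^2+Q_2^2)(Q_3^2+Q_4^2)F^2$, and Chebyshev's inequality gives the claim.

(d) The coordinates of $U$ and $V$ are Cauchy with scale $2$. Given $V$, the variable $\ip UV$ is Cauchy with scale $2\|V\|_1$, so $|\ip UV|\le4\|V\|_1$ with probability more than $2/3$. Further, $\P[\max_j|V_j|>20p]<1/8$ and $\E[|V_j|I(|V_j|\le20p)]\le C\log p$. By Markov's inequality, $\|V\|_1\le8Cp\log p$ with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onedim}]
Let $S=\ip Uv=\ip\xi v-\ip{\xi'}v$ and $d=|\ip\delta v|$. Both statements are trivial if $d=0$, so let $d>0$. By the symmetry of $S$,
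\[
|\mu(v)|=\P[S>-d]-\P[S>d]\ge\P[\,|S|<d\,].
\]
Put $N=\lfloor\ip\xi v/d\rfloor$ and $N'=\lfloor\ip{\xi'}v/d\rfloor$. These are independent and identically distributed. By the Cauchy--Schwarz inequality, for every integer $j$,
\[
\P[N-N'=j]\le\P[N=N']\le\P[\,|S|<d\,].
\]
Let $J$ be a closed interval of length at most $kd$, where $k$ is a positive integer. Since $|N-N'-S/d|<1$, the event $S\in J$ forces $N-N'$ into an open interval of length $k+2$, which contains at most $k+2$ integers. Therefore
\begin{align}
\P[S\in J]\le(k+2)|\mu(v)|. \label{eq:interval}
\end{align}

For (a), take $J=[-2t,2t]$. If $d>t$, use $k=4$. If $d\le t$, use $k=\lceil4t/d\rceil$, for which $k+2\le7t/d=7/\ell_t(d)$.

For (b), let $\lambda$ be the Stieltjes measure of the nondecreasing function $g_t$. Its total mass is $2$. The absolute difference in (b) is at most the $\lambda$-measure of the closed interval with endpoints $S$ and $S+\ip\delta v$. By \eqref{eq:interval} with $k=1$, each fixed point lies in this interval with probability at most $3|\mu(v)|$. Fubini's theorem completes the proof.
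\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Write $g=g_t$ and $\ell=\ell_t$. For $h\ge0$ and all real $y,a,b$,
\begin{gather}
0\le g(y+h)-g(y)\le2\ell(h),\label{eq:g1}\\
g(y+h)-g(y)\ge\ell(h)/71\quad\text{if }|y|\le3t,\label{eq:g2}\\
|g(y+a+b)-g(y+a)-g(y+b)+g(y)|\le2\ell(a)\ell(b).\label{eq:g3}
\end{gather}
It is enough to check these for $t=1$, by scaling and by letting $t\downarrow0$. In that case $|g|\le1$, $0\le g'\le1$, $|g''|\le1$, and $g'\ge17^{-3/2}>1/71$ on $[-4,4]$. This gives \eqref{eq:g1} and \eqref{eq:g2}. The left side of \eqref{eq:g3} is at most $|ab|$. It is also at most $\min\{|a|,2\}$, because $g(y+b+a)-g(y+b)$ and $g(y+a)-g(y)$ have the same sign and each obeys this bound. Likewise it is at most $\min\{|b|,2\}$. These three bounds give \eqref{eq:g3}.

Now put $A=\ip UV$, $a=\ip\delta V$, $b=\ip\delta U$ and $h=\|\delta\|^2$. Then
\[
G:=g(\ip{U+\delta}{V+\delta})=g(A+a+b+h)=G_1+G_2+G_3+G_4,
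\]
where
\begin{align*}
G_1&=g(A+a+b+h)-g(A+a+b), & G_3&=g(A+b)-g(A),\\
G_2&=g(A+a+b)-g(A+a)-g(A+b)+g(A), & G_4&=g(A+a).
\end{align*}
The term $G_3$ is odd in $U$, and $G_4$ is odd in $V$. Since $w$ is even and $U,V$ are independent and symmetric,
\begin{align}
\E[w(U)G_3\mid V]=0\qquad\text{and}\qquad\E[w(V)G_4\mid U]=0. \label{eq:odd}
\end{align}
Lemma~\ref{lem:onedim}(b), applied conditionally on $U$, gives $\E[\,|G_3|\mid U]\le6|\mu(U)|$. Hence, by \eqref{eq:g1}, \eqref{eq:g3} and \eqref{eq:odd}, the function $\phi(U)=\E[w(V)G\mid U]$ satisfies
\begin{align}
|\phi(U)|\le2H+2\zeta(w)+6|\mu(U)|,\qquad\text{so that}\qquad(\E[\phi(U)^2])^{1/2}\le2H+8\rho. \label{eq:phi}
\end{align}

By \eqref{eq:g1} and \eqref{eq:g2},
\[
G_1\ge\frac H{71}I(|A|\le t,\ |a|\le t,\ |b|\le t)\ge\frac H{71}\big\{I(|A|\le t)-\ell(a)-\ell(b)\big\}.
\]
By \eqref{eq:g3} and independence, $\E[w(U)w(V)|G_2|]\le2\zeta(w)^2$. Together with \eqref{eq:odd}, this yields
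\begin{align}
\E[w(U)w(V)G]\ge\frac H{71}\{M(w)-2\rho\}-2\rho^2. \label{eq:mainterm}
\end{align}

Finally, let $\Delta(u)=w(u+\delta)-w(u)$, so that $|\Delta|\le\rho$. As $G$ is symmetric in $(U,V)$ and $|G|\le1$, we get from \eqref{eq:phi} and \eqref{eq:mainterm} that
\begin{align*}
\theta(k)&=\E[w(U)w(V)G]+2\E[\Delta(U)\phi(U)]+\E[\Delta(U)\Delta(V)G]\\
&\ge\frac H{71}\{M(w)-2\rho\}-2\rho^2-2\rho(2H+8\rho)-\rho^2.
\end{align*}
This implies the first assertion. The second follows from \eqref{eq:phi} and
\[
\big|\E[k(U+\delta,V+\delta)\mid U]\big|=w(U+\delta)\,\big|\phi(U)+\E[\Delta(V)G\mid U]\big|\le|\phi(U)|+\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The vectors $R_l,R_l'$ are independent copies of $U$. We have $|\kappa_t(y+d)-\kappa_t(y)|\le\ell_t(d)$ and $I(|y|\le t)\le\kappa_t(y)\le I(|y|\le2t)$. Therefore
\begin{align*}
\epsilon(w)&\le\frac1m\sum_{l=1}^m I(|\ip{R_l}{R_l'}|\le t)\,\ell_t(\ip\delta{R_l}),\\
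\zeta(w)&\le\frac1m\sum_{l=1}^m\E\big[I(|\ip U{R_l}|\le2t)\,\ell_t(\ip\delta U)\mid R_l\big].
\end{align*}
Each right side is an average of independent variables in $[0,1]$. By Lemma~\ref{lem:onedim}(a), applied conditionally on $R_l$ in the first case and on $U$ in the second, their means are at most $7\E|\mu(V)|\le7\eta$. By Hoeffding's inequality, each of the first two assertions fails with probability at most $e^{-L}$.

The variables $\mu(R_l)^2$ lie in $[0,1]$ and have mean $\eta^2$. By the multiplicative Chernoff bound, with probability at least $1-e^{-L}$ their average is at least $\eta^2-\sqrt2\,\eta r\ge\eta^2/2-r^2$. This is the fourth assertion.

For the third, we may assume that $q_t>0$. Let $\chi(u,v)=I(|\ip uv|\le t)$, and let $\bar w(u)$ be the expectation of $w(u)$. Then $\bar w(u)\ge\E[\chi(u,R_1)\chi(R_1,R_1')]$. So, for independent copies $U_0,\ldots,U_5$ of $U$,
\begin{align}
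M(\bar w)\ge\E\Big[\prod_{i=1}^5\chi(U_{i-1},U_i)\Big]\ge q_t^5. \label{eq:path}
\end{align}
The last step is the inequality of Blakley and Roy \cite{BR}, and we recall a standard proof. Let $d(u)=\E[\chi(u,V)]$. Consider the Markov chain $W_0,\ldots,W_5$ with initial density $d/q_t$ and transition density $\chi(u,v)/d(u)$, both with respect to the distribution of $U$. It is stationary, and its joint density is $\prod_{i=1}^5\chi(u_{i-1},u_i)/\{q_t\prod_{i=1}^4d(u_i)\}$. Hence the expectation in \eqref{eq:path} is at least
\[
q_t\,\E\Big[\prod_{i=1}^4d(W_i)\Big]\ge q_t\exp\Big(\frac4{q_t}\E[d(U)\log d(U)]\Big)\ge q_t^5,
\]
by two applications of Jensen's inequality and $\E[d(U)]=q_t$.

Let $X=\E_U|w(U)-\bar w(U)|$, where the expectation is over $U$ only. Then $|M(w)-M(\bar w)|\le2X$. Each $w(u)$ has variance at most $1/(4m)$, so $\E[X]\le r$. Changing one pair $(R_l,R_l')$ changes $X$ by at most $1/m$. The bounded differences inequality gives $X\le2r$ with probability at least $1-e^{-L}$, and the third assertion follows from \eqref{eq:path}.
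\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ustat}]
We use the following inequality \cite[Theorem 2.1]{Rio}. If $d_1,d_2,\ldots$ are martingale differences and $L\ge2$, then $\|\sum_jd_j\|_L^2\le(L-1)\sum_j\|d_j\|_L^2$, where $\|X\|_L=(\E|X|^L)^{1/L}$.

(a) The variables $d_j=\sum_{i<j}f_{ij}(W_i,W_j)$ are martingale differences. Given $W_j$, the summands of $d_j$ are independent and centred, so $\|d_j\|_L^2\le L(j-1)b^2$. A second application gives $\|\sum_jd_j\|_L\le Lb\binom m2^{1/2}$. The average in (a) therefore has norm at most $Lb\binom m2^{-1/2}\le2br^2$. By Markov's inequality, the probability is at most $3^{-L}$.

(b) Let $f(x)=\E[k(x,D_1)]$. By Hoeffding's decomposition, the average equals
\[
\theta(k)+\frac2m\sum_{i=1}^m\{f(D_i)-\theta(k)\}
\]
plus an average of the type in (a) with $b=4$. The summands displayed have variance at most $s(k)^2$ and absolute value at most $2$. By Bernstein's inequality, the second term is at least $-2\sqrt2\,s(k)r-4r^2/3$ with probability at least $1-e^{-L}$. Combining this with (a) proves (b).
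\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under $\mathrm H_0$, the vectors $D_i$ are independent, symmetric and independent of the kernels. So the joint distribution is invariant under the group of sign changes of the $D_i$, and the randomization p-value satisfies (a).

Both kernels are bounded by $1$ and odd in each argument. So $k_b(\sigma_iD_i,\sigma_jD_j)=\sigma_i\sigma_jk_b(D_i,D_j)$. Fix the data, and apply Lemma~\ref{lem:ustat}(a) to independent uniform signs, with $\log(2/\alpha)\ge2$ in place of $L$. For each kernel, the average is at least $6\log(2/\alpha)/m$ for at most a fraction $\alpha/2$ of the sign vectors. Thus, for any data,
\[
T\ge6\log(2/\alpha)/m\quad\text{implies}\quad P_q\le\alpha.
\]
In particular, the threshold test has level $\alpha$. Put $r=(L/m)^{1/2}$. Since $L\ge\log(2/\alpha)$, it remains to prove that, under \eqref{eq:cond},
\begin{align}
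\P[T\ge6r^2]\ge1-8e^{-L}. \label{eq:goal}
\end{align}
For large $C$, condition \eqref{eq:cond} gives $m\ge n/6$, $qm/12\ge L$ and
\begin{align}
r^2\le6L/n\le6q^{10}/C. \label{eq:r}
\end{align}

The scale $t$ is an order statistic of $m$ independent copies of $|\ip UV|$. Write $\tau_q=\tau_q(\nu)$. We have $\P[\,|\ip UV|\le\tau_q]\ge q$ and $\P[\,|\ip UV|<\tau_{q/4}]\le q/4$. By Chernoff's bounds, $\tau_{q/4}\le t\le\tau_q$ except with probability $e^{-qm/8}+e^{-qm/12}\le2e^{-L}$. Condition on such a value of $t$, so that $q_t\ge q/4$. The quantity $H=\ell_t(\|\delta\|^2)$ equals $1$ if $t=0$, and is at least $\min\{\|\delta\|^2/\tau_q,1\}$ otherwise. In both cases, \eqref{eq:cond} gives
\begin{align}
q^5H\ge CL/n\ge Cr^2/6. \label{eq:H}
\end{align}

The vectors $R_l,R_l'$ are independent of $t$. Condition also on values of them for which the conclusions of Lemma~\ref{lem:weights} hold. This excludes a further probability of at most $4e^{-L}$. The kernels are now fixed, and the $D_i$ are independent copies of $U+\delta$. We distinguish two cases according to the nonrandom number $\eta$.

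Suppose first that $\eta\ge12r$. Let $\hat\eta^2=m^{-1}\sum_l\mu(R_l)^2$. Then $\hat\eta^2\ge71r^2$, so $\hat\eta\ge8r$. We have $\theta(k_2)=\hat\eta^2$. Also $s(k_2)\le\hat\eta$, because for every $x$,
\[
\big|\E[k_2(x,V+\delta)]\big|=\Big|\frac1m\sum_{l=1}^m\sgn\ip x{R_l}\,\mu(R_l)\Big|\le\hat\eta.
\]
By Lemma~\ref{lem:ustat}(b), with probability at least $1-2e^{-L}$,
\[
T_2\ge\hat\eta(\hat\eta-3r)-26r^2\ge14r^2.
\]

Suppose next that $\eta<12r$. Then $\rho\le85r$ and $M(w)\ge(q/4)^5-4r$. By Theorem~\ref{thm:kernel} and Lemma~\ref{lem:ustat}(b), with probability at least $1-2e^{-L}$,
\begin{align*}
T_1&\ge H\Big(\frac{M(w)}{71}-5\rho\Big)-19\rho^2-3r(2H+9\rho)-26r^2\\
&\ge H(c_1q^5-C_1r)-C_2r^2,
\end{align*}
where $c_1,C_1,C_2$ do not depend on $C$. For large $C$, \eqref{eq:r} gives $C_1r\le c_1q^5/2$, and then \eqref{eq:H} gives $T_1\ge(c_1C/12-C_2)r^2\ge6r^2$.

In either case, the excluded probabilities add up to at most $8e^{-L}\le\beta$. This proves \eqref{eq:goal}.
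\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), take $q=1/8$ and use Lemma~\ref{lem:tau}(b).

For (b), reject if $P_{2^{-j}}\le2^{-j}\alpha$ for some $j\ge1$. The level is at most $\alpha$. Given $q$, choose $j$ with $q/2<2^{-j}\le q$. Then $\tau_{2^{-j}}(\nu)\le\tau_q(\nu)$, and the change of level increases $L$ by at most $\log(2/q)$. Apply Theorem~\ref{thm:main}(b) to this $j$.

For (c), test each pair of groups at level $\alpha/K^2$.

For (d), take the first $n$ observations as one group and the negatives of the others as the second. By symmetry, both have noise distribution $\nu$, and the shift is $2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $\nu=N(0,v\,e_1e_1^\top)$. Then $\tau_{1/2}(\nu)$ is a positive absolute constant times $v$, and we choose $v$ to make it equal to $\tau$. Let $z_\gamma$ be the upper $\gamma$-quantile of the standard Gaussian distribution. By the Neyman--Pearson lemma, power $1-\beta$ requires $n\|\delta\|^2\ge v(z_\alpha+z_\beta)^2$. The claim follows because $z_\gamma>0$ and $z_\gamma^2\ge c\log(8/\gamma)$ for $\gamma\le1/4$.

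(b) Let $\lambda_j$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$, and let $F=\|\Sigma\|_F$. Draw $\delta=\sqrt h\,F^{-1}\sum_j\sigma_j\lambda_jv_j$ with independent uniform signs $\sigma_j$, so that $\|\delta\|^2=h$. Reveal the variables $(B_i,Q_i)$ of the first sample, which can only increase the total variation distance between the null distribution and the mixture of alternatives. Given them, a sufficient statistic for $\delta$ has the distribution $N(\delta,\Sigma/W)$, where $W=\sum_{i=1}^nQ_i^{-2}$. The second moment of the likelihood ratio of the mixture is
\[
\prod_j\cosh\big(Wh\lambda_j/F^2\big)\le\exp(y^2/2),\qquad y=Wh/F.
\]
So the conditional total variation distance is at most $\min\{1,\frac12(e^{y^2/2}-1)^{1/2}\}\le y$. The average power is therefore at most $\alpha+\E[y]=\alpha+nh\E[Q^{-2}]/F$.

(c) Let $N=n_1+n_2$ and $d=N(N+1)/2$. Let $X_1,\ldots,X_p\in\R^N$ be the columns of the $N\times p$ noise matrix. An orthogonally invariant test is a function of the Gram matrix of the observations. For $x\in\R^N$, let $\psi_p(x)\in\R^d$ have the coordinates
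\[
x_i^2/p^2\quad(1\le i\le N),\qquad x_ix_k/(p\log p)\quad(1\le i<k\le N),
\]
and put $\Gamma_p=\sum_{j=2}^p\psi_p(X_j)$. Observing the Gram matrix is equivalent to observing $\Gamma_p+\psi_p(X_1+\|\delta\|\mathbf 1)$, where $\mathbf 1$ is the indicator vector of the first group. We show that $\Gamma_p$ converges in total variation.

\emph{Step 1: weak convergence.} For independent standard Cauchy variables $x_1,x_2,x_3$, as $y\to\infty$,
\[
\P[\,|x_1|>y]\sim\frac2{\pi y},\qquad\P[\,|x_1x_2|>y]\sim\frac{4\log y}{\pi^2y}.
\]
By the stable limit theorem, each diagonal coordinate of $\Gamma_p$ converges to a positive stable distribution of index $1/2$. Each off-diagonal coordinate converges to a centred Cauchy distribution, whose scale $s_0$ is an absolute constant.

For fixed $\varepsilon>0$, two distinct coordinates of $\psi_p(X_1)$ both exceed $\varepsilon$ in absolute value with probability $o(1/p)$. This follows from independence if they share no index. For $x_1x_2$ and $x_1x_3$, the probability is $O(1/(p\log p))$, because $\min\{|x_2|,|x_3|\}$ has a finite mean. For $x_1^2$ and $x_1x_2$, and any $A>0$, it is at most
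\[
\P[\,|x_1|>Ap]+\P[\,|x_1|>\sqrt\varepsilon\,p]\;\P[\,|x_2|>\varepsilon A^{-1}\log p]\le\frac1{Ap}+o(1/p).
\]
By the convergence criterion for triangular arrays \cite[Chapter 15]{Kallenberg}, every subsequential limit of $\Gamma_p$ is infinitely divisible, with a L\'evy measure carried by the coordinate axes. It has no Gaussian part, since its marginals have none. Hence $\Gamma_p$ converges weakly to a vector $\Gamma$ with independent coordinates having the above distributions.

\emph{Step 2: smoothness.} We claim that
\begin{align}
\lim_{\varepsilon\downarrow0}\ \limsup_{p\to\infty}\ \sup_{\|b\|\le\varepsilon}\TV(\Gamma_p,\Gamma_p+b)=0. \label{eq:smooth}
\end{align}
Fix $y_0\in(0,1)$. For each coordinate $e$ of $\R^d$, define a set $E_e\subset\R^N$, and call one entry free, as follows.
\begin{itemize}
\item For $e=(i,i)$, require that $x_i>0$, $x_i^2/p^2\in[y_0,1]$ and $|x_l|\le1$ for $l\ne i$. The free entry is $x_i$.
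\item For $e=(i,k)$ with $i<k$, require that $x_i\in[p^{1/3},p^{2/3}]$, $x_ix_k/(p\log p)\in[y_0,1]$ and $|x_l|\le1$ for $l\ne i,k$. The free entry is $x_k$.
\end{itemize}
For large $p$, these sets are disjoint. Direct integration shows that $p\,\P[X_1\in E_e]$ tends to a limit $\lambda_e$. It equals $2^{1-N}(y_0^{-1/2}-1)/\pi$ in the first case and $2^{2-N}(y_0^{-1}-1)/(3\pi^2)$ in the second. So every $E_e$ contains one of $X_2,\ldots,X_p$, except with probability at most $\sum_e\exp(-\lambda_e)+o(1)$.

On this event, select the first such column for each $e$, and let $y_e$ be the $e$-th coordinate of its image under $\psi_p$. Condition on which columns lie in which sets, and on all entries other than the free entries of the selected columns. The $y_e$ are then independent. Their densities converge uniformly to the densities on $[y_0,1]$ proportional to $y^{-3/2}$ and $y^{-2}$, respectively. Moreover, $\Gamma_p$ is a constant vector plus $y+\varrho_p(y)$, where $y=(y_e)$ and $\varrho_p$ collects the remaining coordinates contributed by the selected columns. The function $\varrho_p$ and its first derivatives are $O(1/\log p)$ on $[y_0,1]^d$. All these statements hold uniformly in the conditioning variables.

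By the change of variables formula, $y+\varrho_p(y)$ therefore converges in total variation, uniformly in the conditioning variables, to a fixed absolutely continuous distribution. Translation is continuous in $L^1$, so the left side of \eqref{eq:smooth} is at most $\sum_e\exp(-\lambda_e)$. Letting $y_0\downarrow0$ proves \eqref{eq:smooth}.

\emph{Step 3: conclusion.} Let $Z$ be an independent standard Gaussian vector in $\R^d$. By Step 1 and Scheff\'e's lemma, $\Gamma_p+\varepsilon Z$ converges to $\Gamma+\varepsilon Z$ in total variation for every $\varepsilon>0$. Together with \eqref{eq:smooth} and the absolute continuity of $\Gamma$, this gives $\TV(\Gamma_p,\Gamma)\to0$.

The contribution of the first column is independent of $\Gamma_p$. It tends in probability to $0$ under the null hypothesis and to $ub_0$ under the alternative, where $b_0$ is the indicator of the $\binom n2$ off-diagonal pairs in the first group. Hence the total variation distance between the two distributions of the Gram matrix tends to $\TV(\Gamma,\Gamma+ub_0)$. The Kullback--Leibler divergence between a Cauchy distribution of scale $s_0$ and its shift by $u$ is $\log\{1+u^2/(4s_0^2)\}$. By independence and Pinsker's inequality, $\TV(\Gamma,\Gamma+ub_0)\le Cnu$.
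\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Here $U=2\sqrt p\,\iota e_1+\sqrt2Z$, where $Z$ is standard Gaussian, and $\iota$ is independent of $Z$ and equals $0,1,-1$ with probabilities $1/2,1/4,1/4$. With probability $3/4$, at least one of $U,V$ has $\iota=0$. Given this, $\E[\ip UV^2]\le12p$, so $|\ip UV|\le6\sqrt p$ with probability at least $2/3$. Thus $\tau_{1/2}(\nu)\le6\sqrt p$.

We may normalize the kernel so that $\omega(\sqrt p)=1$. By \eqref{eq:omega}, $\omega(z)$ then lies between $1$ and $\sqrt p/z$. Write $f(u)=\omega(\|u\|)u$. Condition \eqref{eq:omega} also gives $|z'\omega(z')-z\omega(z)|\le\omega(z)|z'-z|$. The unit vectors along $u$ and $u+\delta$ differ by at most $2\|\delta\|/\|u\|$. Hence
\[
\|f(u+\delta)-f(u)\|\le3\omega(\|u\|)\|\delta\|.
\]
The last $p-1$ coordinates of $U$ are independent $N(0,2)$ variables, so
\[
\E[\omega(\|U\|)]\le1+\big(p\,\E\|U\|^{-2}\big)^{1/2}\le1+\Big(\frac p{2(p-3)}\Big)^{1/2}\le2.
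\]
Let $W_n(\delta)=(2S_{n,p}/p)^{1/2}$, computed from the same noise vectors for every $\delta$. The last two displays give
\begin{align}
\E|W_n(\delta)-W_n(0)|\le6\big(n\|\delta\|^2/p\big)^{1/2}. \label{eq:couple}
\end{align}

By the central limit theorem for two-sample U-statistics, $W_n(0)$ converges in distribution to the norm $W$ of a $N(0,2\Omega/p)$ vector, where $\Omega$ is the covariance of $\E[f(\xi-\xi')\mid\xi]$. We have $\tr\Omega\le\E\|f(U)\|^2\le p+\E\|U\|^2=5p$. Given $\iota\ne0$, Chebyshev's inequality shows that $|U_1|\ge\sqrt p$ and $\|U\|\le5\sqrt p$ hold together with probability at least $1-2/p-2/9\ge4/9$. On that event, $\omega(\|U\|)\ge1/5$. Therefore
\[
\{\Omega_{11}(p+1)\}^{1/2}\ge\E[f_1(\xi-\xi')\,\xi_1]=\tfrac12\E[\omega(\|U\|)U_1^2]\ge p/45.
\]
Consequently $\E[W^2]\le10$, and $W^2$ is the sum of $\lambda\chi_1^2$ and an independent variable, where $\lambda\ge c_0=1/2025$.

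A $\chi_1^2$ variable lies in an interval of length $l$ with probability at most $\sqrt l$. Let $A\ge2$ and $0<\varepsilon\le1$. Treating $y\le A$ and $y>A$ separately, we get
\[
\sup_y\P[y-\varepsilon\le W\le y]\le(2A\varepsilon/c_0)^{1/2}+10/(A-1)^2.
\]
Choose $A$ and then $\varepsilon$, depending only on $\gamma$, to make this at most $\gamma/2$. The distribution functions of $W_n(0)$ converge uniformly, because that of $W$ is continuous. By \eqref{eq:couple} and Markov's inequality, the upper limit in the theorem is at most $\gamma/2+6\sqrt{c_\gamma}/\varepsilon$. Taking $c_\gamma=(\gamma\varepsilon/12)^2$ completes the proof.
\end{proof}

\end{document}
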